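# SHARP EVALUATION COMPLEXITY EXPONENTS FOR STRONGLY MONOTONE BILEVEL PROGRAMS UNDER SLATER'S CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider bilevel programs whose lower level is a strongly monotone variational inequality with smooth convex constraints satisfying Slater's condition. We count the evaluations of derivatives of order $p\ge2$ that are needed, uniformly in the dimension, to come close to an $\epsilon$-B-stationary point. The count is governed by the number $k$ of distinct scales at which the constraint gradients are nearly dependent. Up to logarithmic factors it equals $\epsilon^{-\theta_k}$, where $\theta_k=(p+1)(p^{-1}+\dots+p^{-k-1})$. The upper bound is achieved by a trust region algorithm that solves nonconvex models globally and need not know $k$. The lower bound holds for all randomized algorithms. With second derivatives and two lower level constraints the exponent is $9/4$. If the data only have Lipschitz first derivatives, two constraints force a number of first-order evaluations that is exponential in the dimension.

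**Keywords:** Bilevel programming. Trust region. Degeneracy. Evaluation complexity.

## 1 A pessimistic trust region approach to degenerate bilevel programs

This paper deals with generalized bilevel programs (see Luo, Pang and Ralph [12])

$$\begin{aligned}\min_{x\in X,\ y\in Y(x)}\quad & f(x,y)\\ \text{s.t.}\quad&\langle F(x,y),y-y'\rangle\le0\quad\forall y'\in Y(x),\end{aligned}$$

where $Y(x)=\{y: g_i(x,y)\le0,\ i=1,\dots,m\}$, the functions $g_i$ are convex in $y$ and $F$ is strongly monotone in $y$. We write $y(x)$ for the lower level solution, $\tilde f(x)=f(x,y(x))$, and $\Gamma=\{(x,y(x)):x\in X\}$. Norms are Euclidean unless indicated.

For affine $g_i$, Marcotte, Savard and Zhu [13] showed that the linearized bilevel program is accurate to second order, however the active set changes. They built on this a trust region method for B-stationary points, and left nonlinear constraints to future work. We determine what such constraints cost when Slater's condition is the only constraint qualification.

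The difficulty is already present in the lower level problem

$$\min_{y}\ \tfrac12(y_0+1)^2+\tfrac12y_1^2\quad\text{s.t.}\quad y_0\ge0,\quad y_0+ay_1\ge b.\tag{1}$$

If $a>0$ and $0\le b\le a^2$, its solution is $(0,b/a)$, with multipliers $1-b/a^2$ and $b/a^2$. An error $\eta$ in $b$ can thus move the solution by $\min\{a,\eta/a\}$, which is $\sqrt\eta$ for the worst $a$. A Taylor model of order $p$ on a region of radius $r$ is therefore only accurate to $r^{(p+1)/2}$. A routine argument (compare Drusvyatskiy, Ioffe and Lewis [7]) turns this Hölder estimate into a bound of $O(\epsilon^{-(p+1)/(p-1)})$ iterations. We show that this exponent can be improved for every fixed number of constraints, although the Hölder estimate cannot.

The following assumptions hold throughout. They involve an integer $p\ge1$ and constants $L\ge1$, $\beta,\gamma\in(0,1]$ and $\Delta>0$.

**Assumption 1** *The set $X$ is compact and $f,F,g_i,\nabla_yg_i$ are continuous. For $x\in X$, each $g_i(x,\cdot)$ is convex and $F(x,\cdot)$ is strongly monotone with modulus $\beta$.*

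**Assumption 2** *For $x\in X$, the set $Y(x)$ is nonempty, and some $y^\circ$ with $\|y^\circ-y(x)\|\le1$ satisfies $g_i(x,y^\circ)\le-\gamma$ for all $i$.*

**Assumption 3** *On each unit ball centred on $\Gamma$, the maps $f,F,g_i,\nabla_yg_i$ and their derivatives up to order $p$ are $L$-Lipschitz. Moreover $\|F\|\le L$ on $\Gamma$.*

**Assumption 4** *A point $x^0\in X$ with $\tilde f(x^0)-\inf_X\tilde f\le\Delta$ is given.*

A point $z\in\Gamma$ is **$\epsilon$-stationary** if $\langle\nabla f(z),d\rangle\ge-\epsilon\|d\|$ for all $d$ in the Bouligand tangent cone to $\Gamma$ at $z$. For $\epsilon=0$ this is B-stationarity. Since a kink cannot in general be hit exactly, we look for an **$(\epsilon,\rho)$-solution**, that is, a point of $X$ within distance $\rho$ of the $x$-part of an $\epsilon$-stationary point. An **evaluation** at $x\in X$ returns $y(x)$ and the derivatives up to order $p$ of $f,F,g_i,\nabla_yg_i$ at $(x,y(x))$. Only evaluations are counted.

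To measure degeneracy, we associate with a finite family of vectors $(G_i)_{i\in A}$ its set of **scales**

$$S\big((G_i)_{i\in A}\big)=\Big\{\operatorname{dist}\big(0,\operatorname{conv}\{\varsigma_iG_i:i\in I\}\big):\ \emptyset\ne I\subseteq A,\ \varsigma\in\{-1,1\}^I\Big\}.$$

For $z\in\Gamma$, let $A(z)=\{i:g_i(z)\ge-\gamma/2\}$ and $S(z)=S((\nabla_yg_i(z))_{i\in A(z)})$. The program has **degree at most $k$**, with ratio $\omega\ge1$, if for each $z\in\Gamma$ the set $S(z)\cap(0,\gamma/2)$ is covered by $k$ intervals of the form $[a,\omega a]$. The intervals may depend on $z$ and may be arbitrarily close to zero.

The degree is $0$, for a small enough $\gamma$, if the active gradients are linearly independent throughout $\Gamma$, or if $\nabla_yg$ is constant as in [13]. Every program with $m$ constraints has degree at most $k_m=(3^m-2^{m+1}+1)/2$, with ratio $1$ (Lemma 1).

Our main result is that, for $p\ge2$, the worst-case number of evaluations over programs of degree at most $k$ is $\epsilon^{-\theta_k}$ up to logarithmic factors, where

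$$\theta_k=(p+1)\Big(\frac1p+\frac1{p^2}+\dots+\frac1{p^{k+1}}\Big)=\frac{p+1}{p-1}\big(1-p^{-k-1}\big).$$

Here $L,\beta,\gamma,\Delta,\omega$ are fixed as in Corollary 1, and the dimensions are arbitrary. For $p=2$ the exponents are $3/2,\ 9/4,\ 21/8,\dots$, with limit $3$.

We now describe the algorithm, for $p\ge2$. Put $q=(p+1)/2$, $\Lambda=L/\gamma$ and

$$E(\eta,S)=\eta+\max_{s\in S,\ s>0}\min\{s,\eta/s\},$$

where an empty maximum is $0$. This function is nondecreasing in $\eta$, and is at most $2\sqrt\eta$ when $\eta\le1$. Let $\sigma,\eta_0$ be the constants of Lemma 2 below, and fix $\bar r\le1/2$ such that $L\bar r^{p+1}\le\eta_0$ and $2\sigma\sqrt L\,\bar r^{q-1}\le1$.

Let $\bar f,\bar F,\bar g_i,\bar G_i$ be the Taylor polynomials of degree $p$ of $f,F,g_i,\nabla_yg_i$ at the current iterate $\bar z\in\Gamma$. A **candidate** is a pair $(z,r)$, with $z=(x,y)$, $x\in X$ and $\|z-\bar z\|\le r\le\bar r$, such that some vector $\pi$ satisfies, for $\eta=Lr^{p+1}$,

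$$\begin{gathered}\pi\ge0,\qquad\|\pi\|_1\le\Lambda,\qquad\Big\|\bar F(z)+\sum_i\pi_i\bar G_i(z)\Big\|\le(1+\Lambda)\eta,\\ \bar g_i(z)\le\eta,\qquad\pi_i(\bar g_i(z)+\eta)\ge0\qquad\forall i.\end{gathered}\tag{2}$$

Its **uncertainty** and its **guaranteed decrease** are

$$e(z,r)=\sigma E\Big(\eta,\ S\big((\bar G_i(z))_{i:\ \bar g_i(z)>-\gamma/4}\big)\Big),\qquad D(z,r)=f(\bar z)-\bar f(z)-\eta-Le(z,r).$$

**Algorithm SafeTrust**

**Step 0** [Initialization]

- Choose $\epsilon\in(0,\bar r^p]$. Put $\delta=\epsilon^{(p+1)/(p-1)}$, $H=\log_2(1/\delta)$ and $\kappa=1/H$.
- Set $j\leftarrow0$.

**Step 1** Perform an evaluation at $x^j$ and form the model at $\bar z=z^j=(x^j,y(x^j))$.

**Step 2** Call a candidate *admissible* if $D\ge\delta$ and $r+e\le(D/\epsilon)^{1+\kappa}$.

- **if** no candidate is admissible **then** stop and return $x^j$
- **else** $x^{j+1}\leftarrow$ the $x$-part of an admissible candidate with largest $D$

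**Step 3** Set $j\leftarrow j+1$ and go to Step 1.

The maximum at Step 2 is attained, because the candidates form a compact set and $e$ is lower semicontinuous. The algorithm uses $L,\beta,\gamma$, but neither $k$ nor $\omega$.

Solving a nonconvex model globally and searching over the radius are ideas of [13]. We add two ingredients:

- each trial point is charged for its own uncertainty, instead of the worst uncertainty in the trust region;
- the permitted step length grows slightly faster than the decrease, so that one long step can replace a succession of short ones.

For smooth unconstrained problems the exponent $\theta_0$ is due to Birgin et al. [2] and Carmon et al. [3]. Our lower bound uses the idea of a chain of successively revealed coordinates from [3]. For bilevel lower bounds with an unconstrained lower level, see Chen, Ji and Zhang [4]. Other complexity results concern Goldstein stationarity under linear constraints (Kornowski et al. [9]), or approximate KKT points of reformulated or relaxed problems (Lu and Mei [11], Alcantara, Inoue and Takeda [1]). Colson, Marcotte and Savard [5] implemented a variant of [13] with linearized constraints. The trust region method of Dardour et al. [6] assumes linearly independent active gradients, and the B-stationarity results of Hu et al. [8] concern linear complementarity constraints. We know of no earlier occurrence of the exponents $\theta_k$, $k\ge1$, in this context.

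Section 2 gives an error bound for the lower level, Section 3 two approximation lemmas, Section 4 the convergence analysis and Section 5 the lower bounds.

## 2 Local behaviour of $y(x)$

**Lemma 1** *At each $z\in\Gamma$ lower level multipliers exist, and they satisfy $\|\pi\|_1\le\Lambda$. The set $\Gamma$ is compact. The degree is at most $k_m$, with ratio $1$.*

**Proof.** Multipliers exist by Slater's condition. By convexity,

$$\langle\nabla_yg_i(z),y^\circ-y(x)\rangle\le-\gamma-g_i(z).\tag{3}$$

Multiplying by $\pi_i$ and summing gives $\gamma\|\pi\|_1\le\langle F(z),y^\circ-y(x)\rangle\le L$.

For $x'\in X$ near $x$ we have $y^\circ\in Y(x')$, and strong monotonicity gives $\|y(x')-y^\circ\|\le\|F(x',y^\circ)\|/\beta$. Hence $\Gamma$ is bounded. It is closed because one can pass to the limit in KKT systems with bounded multipliers.

By (3), a scale in $S(z)$ whose signs $\varsigma_i$ are all equal is at least $\gamma/2$. Up to a global change of sign, there are at most $k_m$ other sign patterns. □

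The next lemma extends the estimate $\min\{a,\eta/a\}$ of example (1) to every lower level problem. Distances from the origin to convex hulls of rows also describe Hoffman constants (see Peña, Vera and Zuluaga [14]). The new feature is that a very small scale does little harm.

**Lemma 2** *There are constants $\sigma\ge1$ and $\eta_0\in(0,\gamma/4]$, depending only on $L,\beta,\gamma$, with the following property. Let $z=(x,y)$, $x\in X$ and $0\le\eta\le\eta_0$. Let $F',G_i,g_i'$ differ from $F(z),\nabla_yg_i(z),g_i(z)$ by at most $\eta$. Suppose that some $\pi$ satisfies (2) with $F',G_i,g_i'$ in place of $\bar F(z),\bar G_i(z),\bar g_i(z)$. Then*

$$\|y-y(x)\|\le\sigma E\big(\eta,S((G_i)_{i\in A'})\big),\qquad\text{where }A'=\{i:g_i'>-\gamma/4\}.$$

**Proof.** In this proof $C$ denotes constants that depend only on $L,\beta,\gamma$. Let $y^*=y(x)$, with multiplier $\pi^*$, and put

$$e=\|y-y^*\|,\qquad v=\pi-\pi^*,\qquad c_i=g_i(x,y^*)-g_i(x,y).$$

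We may assume $e>\eta$. Write $Gw=\sum_iw_iG_i$, and write $w\sqsubseteq v$ if each $w_i$ lies between $0$ and $v_i$.

If $v_i>0$ then $\pi_i>0$, so $g_i(z)\ge-2\eta$ and $c_i\le2\eta$. If $v_i<0$ then $g_i(x,y^*)=0$, and $c_i\ge-2\eta$. Thus $\langle v-w,c\rangle\le2\eta\|v-w\|_1$ whenever $w\sqsubseteq v$.

For such $w$, the vector $\pi-w$ lies componentwise between $\pi$ and $\pi^*$. It is therefore nonnegative, with sum at most $2\Lambda$. The residual $R=F(z)+\sum_i(\pi_i-w_i)\nabla_yg_i(z)$ then satisfies $\|R\|\le5\Lambda\eta+\|Gw\|$. Strong monotonicity and convexity give

$$\begin{aligned}\beta e^2&\le\langle F(x,y)-F(x,y^*),y-y^*\rangle\\&=\langle R,y-y^*\rangle+\sum_i(\pi_i-w_i)\langle\nabla_yg_i(x,y),y^*-y\rangle+\sum_i\pi_i^*\langle\nabla_yg_i(x,y^*),y-y^*\rangle\\&\le\|R\|e+\langle v-w,c\rangle,\end{aligned}$$

and hence

$$\beta e^2\le(5\Lambda\eta+\|Gw\|)\,e+2\eta\|v-w\|_1\qquad\forall w\sqsubseteq v.\tag{4}$$

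The choice $w=0$ shows that $e\le C\sqrt\eta$. Take $\eta_0$ so small that this implies $\eta+Le<\gamma/4$. Then $e\le1$, and Assumption 3 applies between $z$ and $(x,y^*)$. Every index with $\pi_i>0$ or $\pi_i^*>0$ has $g_i'\ge-\eta-Le$, so the support of $v$ lies in $A'$. Moreover,

$$\|Gv\|\le\|F'+G\pi\|+\|F'+G\pi^*\|\le(1+\Lambda)(2\eta+Le)\le Ce.$$

Now put $s_0=\beta e/(4\Lambda)$. Let $w$ maximize $\|w\|_1$ over the compact set $\{w\sqsubseteq v:\|Gw\|\le s_0\|w\|_1\}$, which contains $0$. Since $\|w\|_1\le2\Lambda$, we have $\|Gw\|\le\beta e/2$, and (4) becomes

$$\tfrac12\beta e^2\le5\Lambda\eta e+2\eta\|v-w\|_1.\tag{5}$$

If $w=v$, then $e\le C\eta$ and we are done.

Otherwise let $s$ be the scale defined by the support and the signs of $v-w$. Then $s=\|Gu\|$ for some $u$ with $\|u\|_1=1$ whose nonzero entries have the same signs as the corresponding entries of $v-w$. If $s\le s_0$, then $w+tu$ with small $t>0$ contradicts the maximality of $w$. Hence $s>s_0$, which gives $e\le Cs$. Also

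$$s\|v-w\|_1\le\|G(v-w)\|\le Ce,$$

so (5) gives $e\le C(\eta+\eta/s)$. Together these two bounds yield $e\le C(\eta+\min\{s,\eta/s\})$. □

## 3 Approximation results

In this section and the next, $p\ge2$. We show that the model at one iterate cannot give a reliable prediction at a later iterate unless a single intervening step accounts for nearly all the progress. Table 1 collects the notation.

| symbol | meaning |
|---|---|
| $\tau$ | $2+2L\sigma$ |
| $\mu$ | $4+2\tau\sqrt L$ |
| $f_j$ | $f(z^j)$ |
| $d_j$ | $f_j-f_{j+1}$, the actual decrease at step $j$ |

Table 1: Notation

**Lemma 3** *(a) For any candidate $(z,r)$ we have $e(z,r)\le r$, and the point $z^+=(x,y(x))$ satisfies*

$$\|z^+-\bar z\|\le r+e(z,r),\qquad f(\bar z)-f(z^+)\ge D(z,r).$$

*(b) Let $z\in\Gamma$, $r=\|z-\bar z\|\le\bar r$ and $u=\tau E(Lr^{p+1},S(z))$. Then $(z,r)$ is a candidate, and*

$$e(z,r)\le u,\qquad D(z,r)\ge f(\bar z)-f(z)-u.$$

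**Proof.** All Taylor errors at $z$ are at most $\eta=Lr^{p+1}$.

(a) The choice of $\bar r$ gives $e\le2\sigma\sqrt\eta\le r$. By Lemma 2, $\|z^+-z\|\le e$. Hence $f(z^+)\le\bar f(z)+\eta+Le$.

(b) Any true multiplier at $z$ satisfies (2). Indices with $\bar g_i(z)>-\gamma/4$ belong to $A(z)$. Replacing $\nabla_yg_i(z)$ by $\bar G_i(z)$ changes each scale by at most $\eta$. The function $s\mapsto\min\{s,\eta/s\}$, with value $0$ at $s=0$, is $1$-Lipschitz. Therefore $e\le2\sigma E(\eta,S(z))$. Finally, $D\ge f(\bar z)-f(z)-2\eta-Le$. □

By part (a), every step of the algorithm satisfies

$$d_j\ge\delta,\qquad\|z^{j+1}-z^j\|\le(d_j/\epsilon)^{1+\kappa}.\tag{6}$$

We also note that $t^\kappa\ge1/2$ whenever $t\ge\delta$.

**Lemma 4** *Let $i<j$, $V=f_i-f_j$ and $d=\max\{d_l:i\le l<j\}$. If $V\le\epsilon\bar r$, then*

$$V-d\le3\tau H\,E\big(L(V/\epsilon)^{p+1},S(z^j)\big).$$

**Proof.** Let $u=\tau E(L(V/\epsilon)^{p+1},S(z^j))$ and suppose that $\kappa(V-d)>3u$. By (6),

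$$r:=\|z^j-z^i\|\le(d/\epsilon)^\kappa\,V/\epsilon\le V/\epsilon\le\bar r.$$

By Lemma 3(b), $(z^j,r)$ is a candidate at $z^i$, with $e\le u$ and $D\ge V-u>d\ge\delta$. Convexity of $t\mapsto t^{1+\kappa}$ gives

$$D^{1+\kappa}d^{-\kappa}\ge D+\kappa(D-d)\ge V-2u+\kappa(V-d)\ge V+u.$$

Since $(d/\epsilon)^\kappa\ge1/2\ge\epsilon$, it follows that

$$(D/\epsilon)^{1+\kappa}\ge(d/\epsilon)^\kappa(V+u)/\epsilon\ge r+u\ge r+e.$$

The candidate is thus admissible. Step 2 and Lemma 3(a) then give $d_i\ge D>d$, a contradiction. □

## 4 Convergence analysis

**Theorem 1** *Let Assumptions 1–4 hold with $p\ge2$. SafeTrust stops after at most $1+\Delta\epsilon^{-(p+1)/(p-1)}$ evaluations and returns a $(2q\mu\epsilon,\ \epsilon^{2/(p-1)})$-solution. As $\epsilon\to0$, every accumulation point $z^*=(x^*,y^*)$ of the final iterates is B-stationary, and $\tilde f(x)\ge\tilde f(x^*)-O(\|x-x^*\|^q)$ for $x\in X$ near $x^*$.*

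In particular $x^*$ is strongly stationary in the sense of [13].

**Proof.** The count follows from (6). Let $\bar z$ be the final iterate, and let $z\in\Gamma$ with $r=\|z-\bar z\|\le\bar r$. The candidate $(z,r)$ is not admissible. So either $D<\delta$, or $D/(2\epsilon)\le(D/\epsilon)^{1+\kappa}<2r$. In both cases $D\le\delta+4\epsilon r$.

Put $\rho=\epsilon^{2/(p-1)}$. Then $\delta=\rho^q$ and $\epsilon r=\rho^{q-1}r\le\delta+r^q$. Lemma 3(b) now gives

$$f(\bar z)-f(z)\le5\delta+\mu\|z-\bar z\|^q\qquad\text{for }z\in\Gamma,\ \|z-\bar z\|\le\bar r.\tag{7}$$

Let $z'$ minimize $f(z)+2\mu\|z-\bar z\|^q$ over this compact set. Comparing $z'$ with $\bar z$ and using (7), we get $\mu\|z'-\bar z\|^q\le5\delta$. Hence $\|z'-\bar z\|\le\rho<\bar r$, and $z'$ is a local minimizer on $\Gamma$. The gradient of the added term at $z'$ has norm at most $2q\mu\rho^{q-1}=2q\mu\epsilon$. So $z'$ is $2q\mu\epsilon$-stationary.

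Passing to the limit in (7) gives $f(z)\ge f(z^*)-\mu\|z-z^*\|^q$ for $z\in\Gamma$ near $z^*$. As $q>1$, the point $z^*$ is B-stationary.

Finally, apply Lemma 2 at $(x,y^*)$ with $\eta=L\|x-x^*\|$, taking for $F',G_i,g_i',\pi$ the data and a multiplier at $z^*$. The finite set of scales does not depend on $x$, so $\|y(x)-y^*\|=O(\|x-x^*\|)$, a classical estimate (see Robinson [15]). This proves the last assertion. □

We now come to the main upper bound.

**Theorem 2** *Let Assumptions 1–4 hold with $p\ge2$, and let the degree be at most $k$, with ratio $\omega$. Then SafeTrust performs at most*

$$C\,\epsilon^{-\theta_k}\log^{4k+3}(1/\epsilon)$$

*evaluations, where $C$ depends only on $p,k,\omega,L,\beta,\gamma,\Delta$.*

**Proof.** We sort the iterates according to their scales, and show that the objective values of the iterates of one type form a sparse set.

*Types.* Consider an iterate $z^j$ and its $k$ intervals $[a_i,\omega a_i]$, where we may take $a_i<1$. Put $\alpha_i=\lfloor\log_2(a_i/\delta)\rfloor$ if $a_i\ge\delta$, and $\alpha_i=0$ otherwise. We call $(\alpha_1,\dots,\alpha_k)$ the type of $z^j$. There are at most $(H+1)^k$ types.

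Each $s\in S(z^j)$ is at least $\gamma/2$, or is at most $\omega\delta$, or lies in some interval $[\delta2^{\alpha_i},2\omega\delta2^{\alpha_i}]$. Therefore

$$E(L\eta,S(z^j))\le C\max\Big\{\delta,\ \eta,\ \max_i\min\{\delta2^{\alpha_i},\ \eta/(\delta2^{\alpha_i})\}\Big\}.$$

If $V\le\delta2^t$, then $(V/\epsilon)^{p+1}\le\delta^22^{(p+1)t}$. If moreover $t\le H/p$, then $V\le\epsilon^{(p+1)/p}\le\epsilon\bar r$. Lemma 4 then gives $V-d\le\delta2^{U(t)}$, where

$$U(t)=\lambda+\max\Big\{0,\ (p+1)t-H,\ \max_i\min\{\alpha_i,\ (p+1)t-\alpha_i\}\Big\}$$

and $\lambda=\log_2(CH)\ge1$.

*A counting function.* Fix a type that occurs. For real $t$, let $2^{\nu(t)}$ be the largest number of iterates of this type whose values $f_j$ lie in a closed interval of length $\delta2^t$. The function $\nu$ is nondecreasing, and it satisfies:

- (i) $\nu(0)\le1$;
- (ii) $\nu(t)\le\nu(t')+t-t'+1$ for $t'\le t$;
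- (iii) $\nu(t)\le1+\nu(U(t))$ for $t\le H/p$.

Property (i) follows from (6), and (ii) follows by subdividing the interval. For (iii), apply Lemma 4 to the first and last iterates of the given type in the interval, if they differ. Removing the largest decrease between them leaves two intervals, of total length at most $\delta2^{U(t)}$, which contain all the values in question.

*An induction.* Put $N=\lceil\log_2H\rceil$ and $Z=2\lambda+N+3$. We claim that, if $0\le t\le H/p$ and at most $l$ of the numbers $\alpha_i$ are smaller than $pt$, then

$$\nu(t)\le(1-p^{-l})\,t+(l+1)Z.\tag{8}$$

Let $\alpha$ be the largest $\alpha_i$ that is smaller than $pt$, or $\alpha=0$ if there is none. The number $H$, and every $\alpha_i$ exceeding $\alpha$, are at least $pt$. For $b\ge\lambda$ we thus have

$$U(t-b)\le\lambda+\max\{\alpha,\ t-(p+1)b\}\le\max\{\alpha+\lambda,\ t-2b\}.$$

By (iii), $\nu(t-b)\le1+\max\{\nu(\alpha+\lambda),\nu(t-2b)\}$. Apply this $N$ times, starting from $b=\lambda$. Since $t-2^N\lambda\le0$, we obtain $\nu(t-\lambda)\le N+\nu(\alpha+\lambda)$. Two uses of (ii) give $\nu(t)\le\nu(\alpha)+Z-1$. Consequently

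$$\nu(t)\le\nu(t_1)+Z-1,\qquad\text{where }t_1=\min\{t,\alpha\}.$$

If $\alpha=0$, which includes the case $l=0$, then (8) follows from (i). Otherwise put $t'=\alpha/p\le t_1$. At most $l-1$ of the $\alpha_i$ are smaller than $pt'$. By (ii) and induction on $l$,

$$\nu(t)\le(1-p^{1-l})\,t'+lZ+(t_1-t')+Z=t_1-\alpha p^{-l}+(l+1)Z.$$

As $t_1\le\alpha$ and $t_1\le t$, this proves (8).

*The total.* Take $t=H/p$ and $l=k$, and note that $2^Z\le CH^3$. An interval of length $\delta^{1-1/p}$ contains the values of at most $CH^{3k+3}\delta^{-(1-p^{-k})/p}$ iterates of each type. All values lie in an interval of length $\Delta$. Summing over subintervals and types, the number of iterates is at most

$$CH^{4k+3}\,\delta^{-(1-p^{-k-1})}=CH^{4k+3}\,\epsilon^{-\theta_k}.\qquad\square$$

## 5 Lower bounds

We fix a $C^\infty$ function $\Phi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has a positive derivative on $(0,1)$.

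**Theorem 3** *Let $p\ge2$ and $k\ge0$. There is a constant $c_1=c_1(p,k)>0$ such that, for every small enough $\epsilon$, there is a finite family of bilevel programs with the following properties.*

*(a) They satisfy Assumptions 1–4 with $L=4$ and $\beta=\gamma=\Delta=1$. They have $k+1$ lower level constraints, and degree at most $k$ with ratio $\max\{1,4\sqrt k\}$.*

*(b) The set $X$ is a simplex whose dimension is polynomial in $1/\epsilon$. The lower level projects a fixed point onto $\{y:By\ge b(x)\}$, where $B$ is constant. The map $y(\cdot)$ is smooth and $1$-Lipschitz.*

*(c) Every randomized algorithm that performs at most $\epsilon^{-\theta_k}-2$ evaluations fails, on some member of the family and with probability at least $3/4$, to return a $(c_1\epsilon,1)$-solution.*

**Proof.** We build a function that behaves like a binary counter, and store each group of its digits in one nearly degenerate constraint. Constants $C$ depend only on $p$ and $k$.

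*Lengths.* Put $J_i=\lfloor\theta_i\log_2(1/\epsilon)\rfloor$ for $0\le i\le k$. Put also $J_{-1}=-1$, $\theta_{-1}=0$ and $J=J_k$. For small $\epsilon$ the $J_i$ are strictly increasing. For $0\le j\le J$ define

$$w_j=2^{-\frac12\operatorname{dist}(j,\{J_0,\dots,J_k\})},\qquad\ell_j=2^{-j}w_j/\epsilon,\qquad M_j=2^{1-j}\sum_{l=j}^Jw_l.$$

Then $\sqrt2\le\ell_j/\ell_{j+1}\le2\sqrt2$, $M_j\le C2^{-j}$ and $M_j=2M_{j+1}+2\epsilon\ell_j$. Also $\ell_0\ge\epsilon^{\theta_0/2-1}\ge1$.

*The counter.* Consider the tree of binary words $v$ of length $|v|\le J$, with root $\emptyset$. Attach a variable $x_v$ to each word and write $t_v=x_v/\ell_{|v|}$. Let

$$\chi(t)=\Phi(t-2),\quad\zeta(t)=\Phi(t-3),\quad\psi(t)=\Phi\Big(\frac{t-1}4\Big),\quad\varphi(t)=\Phi\Big(\frac{t+1}6\Big).$$

For a leaf $v$ put $P_v=Q_v=\epsilon\ell_J\varphi(t_v)$. For $|v|=j<J$ put

$$\begin{aligned}Q_v&=2M_{j+1}\chi(t_v)+\epsilon\ell_j\big(\psi(t_v)+\zeta(t_{v1})\varphi(t_v)\big),\\ P_v&=(1-\chi(t_v))\big(P_{v0}+\zeta(t_{v0})P_{v1}\big)+Q_v.\end{aligned}$$

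By induction, $0\le P_v\le M_{|v|}$, and $P_v$ is nondecreasing in every variable. For the variable $x_v$ this uses $P_{v0}+\zeta(t_{v0})P_{v1}\le2M_{j+1}$. Note also that $\partial P_\emptyset/\partial x_u=0$ when $t_u\ge5$.

Let $c_0>0$ be a lower bound for $\psi'$ on $[2,4]$ and for $\varphi'$ on $[0,4]$. We claim that, for $x\ge0$,

$$t_v\le4\quad\Longrightarrow\quad\partial P_v/\partial x_u\ge c_0\epsilon\ \text{ for some }u\text{ in the subtree rooted at }v.\tag{9}$$

If $v$ is a leaf, or if $2\le t_v\le4$, take $u=v$. Otherwise $\chi(t_v)=0$, and there are three cases.

- If $t_{v0}\le4$, apply induction to $v0$.
- If $t_{v0}>4$ and $t_{v1}\le4$, then $\zeta(t_{v0})=1$, and we apply induction to $v1$.
- If both exceed $4$, then $\zeta(t_{v1})=1$, and we take $u=v$.

In each case the other contributions to the derivative are nonnegative. This proves (9).

*Splitting by depth.* Unfolding the recursion gives $P_\emptyset=\sum_jh_j$, where $h_j=\sum_{|v|=j}W_vQ_v\ge0$ and

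$$W_\emptyset=1,\qquad W_{v0}=W_v\,(1-\chi(t_v)),\qquad W_{v1}=W_v\,(1-\chi(t_v))\,\zeta(t_{v0}).$$

Take two words of length $j$ with different parents, and let $u$ be their longest common prefix. One of their weights contains the factor $1-\chi(t_{u0})$ and the other contains $\zeta(t_{u0})$. At any point, one of these two factors vanishes together with all its derivatives. So at most two terms contribute to any derivative of $h_j$ at a given point.

The weight $W_v$ has at most two factors for each depth $j'\le j$. They take values in $[0,1]$, and their derivatives of order $l\le p+1$ are bounded by $(C/\ell_{j'})^l$. Moreover $\|\nabla^lQ_v\|\le C2^{-j}\ell_j^{-l}$ and $\sum_{j'\le j}1/\ell_{j'}\le C/\ell_j$. Leibniz's rule gives

$$\|\nabla^lh_j\|\le C2^{-j}\ell_j^{-l},\qquad0\le l\le p+1.\tag{10}$$

*Grouping.* For $0\le i\le k$ let

$$K_i=\sum_{J_{i-1}<j\le J_i}h_j,\qquad a_i=2^{-J_{i-1}-1}\le\epsilon^{\theta_{i-1}}.$$

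By (10), $0\le K_i\le Ca_i$. For $j$ in the $i$-th group we have $w_j\ge2^{-(J_i-j)/2}$. Using $p\theta_i=p+1+\theta_{i-1}$, we find

$$a_i\,2^{-j}\ell_j^{-p-1}\le a_i\,\epsilon^{p+1}2^{pJ_i}\,2^{-(p-1)(J_i-j)/2}\le2^{-(p-1)(J_i-j)/2}.$$

Since $\ell_j^{-l}\le1+\ell_j^{-p-1}$, it follows that $a_i\|\nabla^lK_i\|\le C$ for $l\le p+1$. In addition $\|\nabla K_i\|\le C\epsilon2^{(J_i-J_{i-1})/2}\le C$, because $\theta_i-\theta_{i-1}\le2$.

We can therefore choose $c=c(p,k)>0$ such that the functions $b_i=ca_iK_i$ satisfy

$$0\le b_i\le\frac{a_i^2}{k+1},\qquad\|\nabla b_i\|\le\frac{a_i}{k+1},\qquad\|\nabla^lb_i\|\le1\quad(l\le p+1).$$

*The programs.* Let $N=2^{J+1}-1$ be the number of words, let $R=6\sum_v\ell_{|v|}$ and let $n=N+\lceil4N^2R/\ell_J\rceil$. Put $X=\{x\in\mathbb R^n:x\ge0,\ \sum_ix_i\le R\}$ and $x^0=0$. Each injection $\iota$ of the words into $\{1,\dots,n\}$ identifies $x_v$ with the coordinate $x_{\iota(v)}$ and defines one member of the family. Its lower level problem is

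$$\min_y\ \tfrac12(y_0+1)^2+\tfrac12\sum_{i=1}^ky_i^2\quad\text{s.t.}\quad y_0\ge0,\quad y_0+a_iy_i\ge b_i(x)\quad(1\le i\le k),$$

and its upper level objective is $f=-(b_0(x)+y_1+\dots+y_k)/(k+1)$.

The point $y_0=0$, $y_i=b_i/a_i$ satisfies the KKT system, with multipliers $\pi_i=b_i/a_i^2$ and $\pi_0=1-\sum_{i\ge1}\pi_i\ge0$. Hence $y(\cdot)$ is smooth and $1$-Lipschitz. Since $a_0=1$, we have $\tilde f=-cP_\emptyset/(k+1)$, with values in $[-1,0]$. Raising $y_0$ by $1$ gives a Slater point. Assumptions 1–4 follow.

For $k=0$ the degree is $0$ by Lemma 1. For $k\ge1$, a combination of the constraint gradients with coefficients $u_i$ has squared norm

$$\Big(\sum_{i=0}^ku_i\Big)^2+\sum_{i=1}^ka_i^2u_i^2.$$

Consider a pattern containing both signs. Assign the value $0$ to the constraint $y_0\ge0$ and the value $a_i$ to constraint $i\ge1$. Take the smallest value in each sign class, and let $a\in\{a_1,\dots,a_k\}$ be the larger of the two. Coefficients $\pm1/2$ on these two constraints show that the scale is at most $a$. Conversely, if $\|u\|_1=1$, then either $|\sum_iu_i|\ge1/2$ or each sign class has weight at least $1/4$. In both cases the norm is at least $a/(4\sqrt k)$. This proves (a) and (b).

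*Stationary points.* Let $x\in X$ with $t_\emptyset\le4$, and take $u$ from (9). If $\sum_ix_i<R$, we may increase $x_u$. If $\sum_ix_i=R$, then some positive coordinate is either unused or equal to some $x_v$ with $t_v>5$. The partial derivative of $P_\emptyset$ in that coordinate vanishes, and we may transfer mass from it to $x_u$.

In both cases we obtain a tangent vector to $\Gamma$, of norm at most $2$, along which the derivative of $f$ is at most $-cc_0\epsilon/(k+1)$. Put $c_1=cc_0/(3k+3)$. Then every $c_1\epsilon$-stationary point has $t_\emptyset>4$. As $\ell_0\ge1$, every $(c_1\epsilon,1)$-solution has $t_\emptyset>3$.

*Information.* List the words as $v_1,\dots,v_N$ in postorder: the subtree of $v0$, then the subtree of $v1$, then $v$. Thus $v_N=\emptyset$. For $i>1$, the only occurrence of $\varphi(t_{v_i})$ in the functions $h_j$ is multiplied by $\zeta(t_{v_{i-1}})$. This factor lies in $Q_{v_i}$ if $v_i$ is not a leaf, and in $W_{v_i}$ if it is. The functions $\chi,\zeta,\psi$ vanish on $(-\infty,1]$. Consequently, on the open set

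$$\Omega_l=\{x:\ t_{v_i}<1\text{ for all }i\ge l\},$$

the functions $b_0,\dots,b_k$ are unchanged when the variables $x_{v_i}$, $i>l$, are replaced by $0$.

Fix the random choices of the algorithm and draw $\iota$ uniformly. Regard the output as a last query. As $N>\epsilon^{-\theta_k}-1$, there are at most $N$ queries. Consider the modified run in which the $l$-th query is answered after replacing the variables $x_{v_i}$, $i>l$, by $0$. In this run the $l$-th query depends only on $\iota(v_1),\dots,\iota(v_{l-1})$. Given these, each $\iota(v_i)$ with $i\ge l$ is uniform on at least $n-N$ indices.

A point of $X$ has at most $R/\ell_J$ coordinates of size $\ell_J$ or more. So the $l$-th query lies in $\Omega_l$ for every $l$, except with probability at most $N^2R/(\ell_J(n-N))\le1/4$. Outside this exceptional event the modified run coincides with the true one, and the output has $t_\emptyset<1$. Averaging over the random choices of the algorithm gives (c). □

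Theorems 1–3, with $\epsilon$ rescaled by constants, and Lemma 1 yield the following summary.

**Corollary 1** *Fix $p\ge2$, $L\ge4$, $\beta,\gamma\in(0,1]$ and $\Delta\ge1$, and let $\epsilon^{2/(p-1)}\le\rho\le1$. For a class of programs satisfying Assumptions 1–4 in arbitrary dimensions, let $\mathcal N(\epsilon)$ be the least number of evaluations with which some randomized algorithm finds an $(\epsilon,\rho)$-solution of each member with probability at least $1/2$. As $\epsilon\to0$:*

*(a) for degree at most $k$ and a fixed ratio $\omega\ge\max\{1,4\sqrt k\}$,*

$$c\,\epsilon^{-\theta_k}\le\mathcal N(\epsilon)\le C\epsilon^{-\theta_k}\log^{4k+3}(1/\epsilon);$$

*(b) for $m$ constraints, the lower bound in (a) holds with $k=m-1$ and the upper bound with $k=k_m$; in particular, for two constraints the exponent is exactly $\theta_1=(1+1/p)^2$;*

*(c) without any restriction on the number of constraints, $\mathcal N(\epsilon)=\epsilon^{-(p+1)/(p-1)+o(1)}$.*

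It remains to treat $p=1$, the order used in [13]. The argument hides a narrow cone of descent, in the spirit of the lower bounds of Kornowski and Shamir [10] for Lipschitz functions.

**Theorem 4** *There is an absolute constant $\epsilon_1>0$ with the following property. Consider programs with $n+1$ upper level variables, two lower level variables and two lower level constraints, satisfying Assumptions 1–4 with $p=1$, $L=4$ and $\beta=\gamma=\Delta=1$. Every randomized algorithm that performs at most $\frac14\exp(n/32)-1$ evaluations fails, on one of these programs and with probability at least $3/4$, to return an $(\epsilon_1,1/4)$-solution.*

**Proof.** Let $X=\{(t,\xi):0\le t\le1,\ \|\xi\|_\infty\le t/\sqrt n\}$, and draw $u$ uniformly from $\{\pm1/\sqrt n\}^n$. For $t\neq0$ write $w=\langle u,\xi\rangle/t$, which lies in $[-1,1]$ on $X$. Let $\psi:\mathbb R\to[0,1]$ be smooth and compactly supported, with $\psi(w)=\Phi(w-1/4)$ on $[-2,2]$.

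Take the lower level problem (1) with $a=t$ and $b=ct^2\psi(w)$, where $b=0$ if $t=0$. Take $f=c\psi(1/2)t-y_1$. As a function of the two variables $t$ and $\langle u,\xi\rangle$, $b$ is homogeneous of degree two and smooth away from the origin. Its gradient is therefore Lipschitz. On $X$ we have

$$y(x)=(0,\ ct\psi(w)),\qquad\tilde f(x)=ct\,\big(\psi(1/2)-\psi(w)\big),$$

both being zero at the origin. For a small absolute constant $c$, the assumptions hold and $y(\cdot)$ is $1$-Lipschitz.

Each of the following feasible directions has norm at most $2$, and $\tilde f$ decreases along it at a rate bounded below by an absolute constant:

- $(1,u)$ at the origin;
- $-(1,\xi/t)$ if $t>0$ and $w\le3/8$;
- $(0,u-\xi/t)$ if $t>0$ and $3/8\le w\le3/4$;
- $(1,\xi/t)$ if $0<t<1$ and $w\ge3/4$.

For small $\epsilon_1$, every $\epsilon_1$-stationary point thus has $t=1$ and $w>3/4$. Every $(\epsilon_1,1/4)$-solution then has $t>0$ and $w>1/4$.

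At the origin, and wherever $w<1/4$, an evaluation gives the same answer as for $b\equiv0$. Consider the queries and the output of the algorithm when it receives those answers. They are independent of $u$. By Hoeffding's inequality, each of them has $t>0$ and $w\ge1/4$ with probability at most $\exp(-n/32)$. A union bound, followed by averaging over $u$, completes the proof. □

## 6 Conclusion

The approach of [13] extends to nonlinear convex constraints under Slater's condition alone, provided that second derivatives are available. Theorem 4 shows that Lipschitz first derivatives allow no dimension-free bound. For $p\ge2$ the cost is not determined by the Hölder exponent of the reaction function. Each additional scale of near dependence among the constraint gradients raises the complexity exponent, the $k$-th one by exactly $(p+1)/p^{k+1}$.

Our bounds count evaluations and do not bound the work spent on the nonconvex models. Two questions remain open. The first is whether the logarithmic factors in Theorem 2 can be removed. The second is the exact exponent for a given number $m\ge3$ of constraints, which we have only located between $\theta_{m-1}$ and $\theta_{k_m}$.
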